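# The strongest first-order optimality condition for convex strong semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong bilevel problems with a vectorial upper level, a scalar lower level and jointly convex, possibly nonsmooth data, under compactness and the lower level Slater condition. We determine the strongest necessary condition for proper efficiency that can be read from the subdifferentials of the two levels at a given point. It holds if and only if the point is properly efficient for some convex problem with the same first-order data. As a consequence, the multiplier system of Aboussoror, Adly and Saissi, completed by normal cones, holds without partial calmness at every local properly efficient solution where the follower's minimum is sharp. Under a weaker pointwise condition the system holds with a negative multiplier. When that condition fails, no first-order condition can exclude the point.

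*2020 Mathematics Subject Classification.* 90C29, 90C31, 90C46, 91A65.

*Key words and phrases.* Bilevel programming, proper efficiency, multiplier rule, partial calmness, continuous selection.

## 1. Introduction

The subject of this paper is the strong (optimistic) semivectorial bilevel problem

$$(S)\qquad \mathrm v\text{-}\min_{x\in X,\ y\in\mathcal M(x)}F(x,y),$$

in which $\mathcal M(x)$ is the set of minimizers of $f(x,\cdot)$ over

$$Z(x)=\{y\in Y: g(x,y)\le0\}.$$

The function $f$ and the components of $F=(F_1,\dots,F_k)$ and $g$ are finite and convex on $\mathbb R^p\times\mathbb R^q$, where $p,q\ge1$. The sets $X\subset\mathbb R^p$ and $Y\subset\mathbb R^q$ are nonempty, compact and convex. We assume throughout the Slater condition

$(\mathcal Q)$ For each $x\in X$, the set $Z^\circ(x)=\{y\in Y: g_i(x,y)<0\text{ for all }i\}$ is nonempty.

At a feasible point $\bar z=(\bar x,\bar y)$, we consider the following system. Its unknowns are weights $\lambda_j$, vectors $(a_j,b_j)$, $x^*$, $\nu$, and a number $\rho\ne0$:

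$$(\Sigma_\rho)\quad\begin{cases}\text{i) } (a_j,b_j)\in\partial F_j(\bar z)\ \ (1\le j\le k),\qquad \nu\in\mathcal N_X(\bar x),\\[2pt] \text{ii) } (x^*,0)\in\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z),\\[2pt] \text{iii) } (x^*,0)-\rho^{-1}\Big(\sum_j\lambda_j(a_j,b_j)+(\nu,0)\Big)\in\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z).\end{cases}$$

In [2, Theorem 6.2], Aboussoror, Adly and Saissi extended their scalar results [1] and derived this system with $\rho>0$. Their theorem concerns limits of regularized solutions that are interior and strictly feasible, which is why their version of iii) has no normal cones. It needs several further assumptions, one of which is incompatible with $(\mathcal Q)$; see Remark 6.6.

We recall the other work closest to ours. In [20], Ye and Zhu obtained systems of this type under partial calmness. In [9] and [10], that approach was developed for nonsmooth and fully convex data, and in [19] and [14] for vectorial objectives. In [11], En-Naciri, Lafhim and Zemkoho established conjugate duality results, under partial calmness among other settings. Partial calmness is restrictive even for lower levels that are linear in $y$ [16]. Substitutes for it include the Abadie-type conditions of Ye [18], the directional calmness of Bai and Ye [3], and the quasinormality used by Luo [15]. These hypotheses involve the problem at points near $\bar z$. To our knowledge, it has not been determined what optimality implies about the subdifferentials at $\bar z$ when no such hypothesis is made.

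We answer this question for $(S)$. The first-order data at $\bar z$ are the sets $\partial F_j(\bar z)$ and $\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z)$, the constraints being fixed. Theorem 6.1 characterizes the data that are compatible with proper efficiency. Together with Theorem 6.3, it gives three cases, which depend on a pointwise condition $(\mathcal R)$ stated in Section 5.

1. If $\bar y$ is a sharp minimizer of the lower level at the single parameter $\bar x$, then $(\mathcal R)$ holds. Local proper efficiency implies $(\Sigma_\rho)$ with $\rho>0$ and positive weights.
2. If $(\mathcal R)$ holds and $\bar y$ is not sharp, then local proper efficiency implies $(\Sigma_\rho)$ with $\rho<0$. For the same set of weights, $\rho>0$ is impossible.
3. If $(\mathcal R)$ fails, then $\bar z$ is properly efficient for a convex problem with the same first-order data.

In the first two cases we obtain more than $(\Sigma_\rho)$: multipliers can be chosen as a continuous function of the leader's decision, and this property is the strongest first-order condition. Theorem 6.4 is a counterpart for local sufficiency.

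Some ingredients are classical. The $\epsilon$-regularization is the one used in [1, 2], and the selection argument is Browder's [6]. Linearization of the lower level is standard in perturbation theory [5] and in bilevel programming [8]. Testing a condition against all problems with given first-order data is in the spirit of Gould and Tolle [13]. Lower levels with prescribed behavior were constructed, for another purpose, in [4].

Section 2 contains the preliminaries. Section 3 provides selections of the regularized solution map, and Section 4 turns such selections into exact solution maps. Section 5 introduces multiplier fields. The optimality conditions and examples are in Section 6.

## 2. Preliminaries

We write $z=(x,y)$ and use the Euclidean norm. For a convex set $C$, the symbols $\psi_C$, $\sigma_C$, $P_C$, $\mathcal N_C$ and $\mathcal T_C$ denote the indicator function, support function, projection, normal cone and tangent cone. We put $\operatorname{cone}C=\mathbb R_+C$ and

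$$\mathrm{Gr}Z=\{z\in\mathbb R^p\times Y:g(z)\le0\},\qquad \Omega=\mathrm{Gr}Z\cap(X\times\mathbb R^q),\qquad \varphi=f+\psi_{\mathrm{Gr}Z},$$

$$v(x)=\inf_{y}\varphi(x,y),\qquad \gamma(x,y)=f(x,y)-v(x).$$

By $(\mathcal Q)$, the convex function $v$ is finite and Lipschitz on a neighborhood of $X$. Hence $\gamma$ is continuous on the compact set $\Omega$, and $\mathrm{Gr}\mathcal M=\{z\in\Omega:\gamma(z)=0\}$ is compact. For $x\in X$, the set $Z^\circ(x)$ is dense in $Z(x)$. The projection of $\operatorname{ri}\mathrm{Gr}Z$ contains $X$, so the subdifferential sum rule applies to $\varphi+\psi_{X\times\mathbb R^q}$.

We use two standard facts about a proper convex function $h$ with $\partial h(0)\neq\emptyset$ (see [17, Section 23]). The function $\sigma_{\partial h(0)}$ is the lower semicontinuous hull of $h'(0;\cdot)$. If $h$ is finite near $0$, then $h(u)=h(0)+\sigma_{\partial h(0)}(u)+o(|u|)$.

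For $0\le\delta\le1/k$, set

$$\Lambda_\delta=\Big\{\lambda\in\mathbb R^k:\lambda_j\ge\delta,\ \sum_j\lambda_j=1\Big\},\qquad \theta_\delta(w)=\max_{\lambda\in\Lambda_\delta}\langle\lambda,w\rangle .$$

**Definition 2.1.** A point $\bar z\in\mathrm{Gr}\mathcal M$ is *$\delta$-efficient* if $\theta_\delta(F(z)-F(\bar z))\ge0$ for all $z\in\mathrm{Gr}\mathcal M$. It is *locally $\delta$-efficient* if this holds for all such $z$ near $\bar z$.

The case $\delta=0$ is weak efficiency. The next lemma is well known; compare [7].

**Lemma 2.2.** *A point is (locally) properly efficient in the sense of Geoffrion [12] if and only if it is (locally) $\delta$-efficient for some $\delta>0$.*

*Proof.* Put $w=F(z)-F(\bar z)$, and note that $\theta_\delta(w)=\delta\sum_jw_j+(1-k\delta)\max_jw_j$. Only the case $\min_jw_j<0$ needs attention. If Geoffrion's condition holds with constant $M$, then $\max_jw_j>0$ and $\sum_jw_j\ge-kM\max_jw_j$. Thus $\theta_\delta(w)\ge0$ for $\delta=1/(k+kM)$. Conversely, $\theta_\delta(w)\ge0$ and $w_i<0$ imply $\max_jw_j\ge\delta|w_i|$. This gives efficiency and Geoffrion's condition with $M=1/\delta$. □

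Fix $\bar z\in\mathrm{Gr}\mathcal M$ and $\delta\in[0,1/k]$. Define

$$D=\partial\varphi(\bar z)=\partial f(\bar z)+\mathcal N_{\mathrm{Gr}Z}(\bar z),\qquad D(c)=\{\xi:(\xi,c)\in D\},\qquad E=\{c:D(c)\ne\emptyset\},$$

$$A=\bigcup_{\lambda\in\Lambda_\delta}\sum_j\lambda_j\partial F_j(\bar z),\qquad \Phi(z)=\theta_\delta(F(z)-F(\bar z)).$$

The set $A$ is convex and compact. Its elements are written $\zeta=(a,b)$.

In Sections 3 to 5, and in all proofs concerning this fixed point, we translate so that

$$\bar z=0,\qquad f(0)=0,\qquad F(0)=0.$$

Expanding each $F_j$ at $0$ gives

$$\sigma_A(z)\le\Phi(z)=\sigma_A(z)+o(|z|).\tag{2.1}$$

For $c\in\mathbb R^q$, let $v_c(x)=\inf_y\{\varphi(x,y)-\langle c,y\rangle\}$.

**Lemma 2.3.** *The set $E$ is the subdifferential of $\varphi(0,\cdot)$ at $0$, and $0\in E$. For $c\in E$, we have $D(c)=\partial v_c(0)$ and*

$$v_c(x)=\sigma_{D(c)}(x)+o(|x|).\tag{2.2}$$

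*In particular $D(0)=\partial v(0)$. There is $K_0$ such that $|\xi|\le K_0(1+|c|)$ for all $(\xi,c)\in D$.*

*Proof.* We have $(\xi,c)\in D$ exactly when $v_c\ge\langle\xi,\cdot\rangle$. Since $v_c(0)\le0$, this means $v_c(0)=0$ and $\xi\in\partial v_c(0)$. The equality $v_c(0)=0$ says that $c$ is a subgradient of $\varphi(0,\cdot)$ at $0$. The function $v_c$ is convex and finite near $0$, so $\partial v_c(0)\neq\emptyset$ and (2.2) follows.

Finally, take $\hat y\in Z^\circ(0)$. For $x$ in a fixed ball about $0$, we have $\langle\xi,x\rangle+\langle c,\hat y\rangle\le f(x,\hat y)$. This gives the bound. □

Thus $0\in\operatorname{int}E$ if and only if $\bar y$ is a *sharp minimizer*, that is, for some $\alpha>0$,

$$f(\bar x,y)\ge v(\bar x)+\alpha|y-\bar y|\qquad\text{for all }y\in Z(\bar x).$$

A *modulus* will mean a convex nondecreasing function $\chi:\mathbb R_+\to\mathbb R_+$ with $\chi(r)=o(r)$ as $r\downarrow0$.

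**Lemma 2.4.** *Let $\beta$ be a bounded function on a subset of $\mathbb R^n\setminus\{0\}$, with $\beta(u)\le o(|u|)$ as $u\to0$. Then $\beta(u)\le\chi(|u|)$ for some modulus $\chi$.*

*Proof.* Let $\vartheta(r)$ be the supremum of $0$ and of the numbers $\beta(u)/|u|$ with $|u|\le r$. It is finite, nondecreasing and tends to $0$ with $r$. Take $\chi(r)=\int_0^{2r}\vartheta\ge r\vartheta(r)$. □

## 3. Regularization and stability results

For $\epsilon\ge0$, let $\mathcal M_\epsilon(x)=\{y\in Z(x):\gamma(x,y)\le\epsilon\}$. We denote by $(S_\epsilon)$ the problem obtained from $(S)$ on replacing $\mathcal M$ by $\mathcal M_\epsilon$. We shall let $\epsilon$ depend on $x$. Put $W=X\setminus\{0\}$.

**Lemma 3.1.** *For $x\in W$, let $C_1(x)\supset C_2(x)\supset\cdots$ be convex subsets of $Z^\circ(x)$. Assume that for every $j$:*

- *each set $\{x\in W:y\in C_j(x)\}$ is open in $W$;*
- *$C_j(x)\ne\emptyset$ for all $x\in W$ near $0$.*

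*Then there is a continuous selection $m$ of $Z$ on $W$ such that, for every $j$, $m(x)\in C_j(x)$ for all $x\in W$ near $0$.*

*Proof.* Put $C_0=Z^\circ$. Choose $r_j\downarrow0$ such that $C_j(x)\neq\emptyset$ when $x\in W$ and $|x|\le r_j$. For $u\in W$, let $j(u)$ be the largest $j$ with $|u|\le r_j$, or $0$ if there is none. Pick $y_u\in C_{j(u)}(u)$. The sets

$$U_u=\{x\in W:\ y_u\in C_{j(u)}(x),\ |x|>|u|/2\}$$

form an open cover of $W$. Take a locally finite partition of unity $(\beta_i)$, with $\beta_i$ supported in $U_{u_i}$, and put $m=\sum_i\beta_iy_{u_i}$. By convexity, $m(x)\in Z^\circ(x)$. If $|x|\le r_j/2$ and $\beta_i(x)>0$, then $j(u_i)\ge j$, so $y_{u_i}\in C_j(x)$. Hence $m(x)\in C_j(x)$. □

**Proposition 3.2.** *There is a continuous selection $m$ of $Z$ on $W$ such that, for $x$ near $0$,*

$$\gamma(x,m(x))\le|x|^2\qquad\text{and}\qquad \operatorname{dist}\big((x,m(x)),\mathrm{Gr}\mathcal M\big)\le|x|^2 .$$

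*Proof.* For $r>0$, define

$$\epsilon(r)=\min_{z\in\Omega}\big\{\gamma(z)+\big(r^2-\operatorname{dist}(z,\mathrm{Gr}\mathcal M)\big)_+\big\}.$$

This function is continuous, and $0<\epsilon(r)\le r^2$. If $z\in\Omega$ and $\gamma(z)<\epsilon(r)$, then $\operatorname{dist}(z,\mathrm{Gr}\mathcal M)<r^2$. Apply Lemma 3.1 with $C_j(x)=\{y\in Z^\circ(x):\gamma(x,y)<\epsilon(|x|)\}$ for all $j$. □

The next lemma shows that approximate solutions can leave $\bar z$ almost vertically along any direction that is normal to $E$ at $0$.

**Lemma 3.3.** *Let $|e|=1$, $\sigma_E(e)\le0$ and $0<\eta<1$. For every $x\in W$ near $0$, there is $y\in Z(x)$ such that $z=(x,y)$ satisfies*

$$|y|<\eta,\qquad \gamma(z)<\eta|x|,\qquad \big|z/|z|-(0,e)\big|<\eta .$$

*Proof.* By (2.2), choose $s>0$ such that $v(x')\le\sigma_{D(0)}(x')+\eta s/3$ whenever $|x'|=s$. Choose $R$ with

$$R^{-1}\big(1+s^{-1}\max_{y\in Y}|y|\big)<\eta/4 .$$

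The function $\sigma_E$ is the lower semicontinuous hull of the directional derivative of $\varphi(0,\cdot)$ at $0$. Hence there are $u$ and $\tau>0$ with $|u-e|<\eta/4$ and $\varphi(0,\tau u)\le\tau\eta/(3R)$.

Put $r=|x|$ and $x'=sx/r$. Let $y'$ minimize $f(x',\cdot)$ on $Z(x')$, and set

$$z=\frac rs(x',y')+\frac{Rr}{\tau}(0,\tau u).$$

For small $r$, this is a convex combination of the two displayed points and $0$. Its first component is $x$, and

$$\varphi(z)\le\sigma_{D(0)}(x)+2\eta r/3\le v(x)+2\eta r/3 .$$

Moreover $|z/(Rr)-(0,e)|<\eta/2$. This gives the third inequality, and the first one for small $r$. □

## 4. Problems tangent to $(S)$

**Definition 4.1.** Let $(\tilde S)$ have the same $X$, $Y$, $g$ as $(S)$, and finite convex objectives $\tilde F_j$, $\tilde f$. We call it *tangent to $(S)$ at $\bar z$* if

$$\tilde F(z)-F(z)=o(|z-\bar z|),\qquad\text{and}\qquad \tilde f(z)-f(z)=o(|z-\bar z|)\ \text{ for }z\in\mathrm{Gr}Z .$$

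In that case $\tilde f+\psi_{\mathrm{Gr}Z}$ and $\varphi$ have the same directional derivatives at $\bar z$, and so do $\tilde F_j$ and $F_j$. Tangent problems therefore share the sets $D$, $E$, $\partial F_j(\bar z)$ and $A$. A *first-order condition* is a condition that does not distinguish between tangent problems. The system $(\Sigma_\rho)$ is an example.

**Proposition 4.2.** *For every modulus $\chi$, there is a tangent lower level objective $f_\chi$ whose solution set at each $x\in X$ is $\mathcal M_{\chi(|x|)}(x)$.*

*Proof.* The function $v$ is convex and Lipschitz on a compact convex neighborhood of $X$. Let $\tilde v$ be a finite convex extension of this restriction to $\mathbb R^p$. Put

$$f_\chi(x,y)=\max\{f(x,y),\ \tilde v(x)+\chi(|x|)\}.$$

This function is convex and has the stated solution sets. On $\mathrm{Gr}Z$ near $0$ we have $f\ge v=\tilde v$, so $0\le f_\chi-f\le\chi(|x|)$. □

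**Theorem 4.3.** *Let $m$ be a continuous selection of $Z$ on $X$ with $m(0)=0$ and $\gamma(x,m(x))=o(|x|)$. Then there is a tangent lower level objective whose solution set at each $x\in X$ is $\{m(x)\}$.*

*Proof.* For $c\in\mathbb R^q$, define

$$\kappa(c)=|c|^2+\max_{x,u\in X}\big\{\langle c,m(x)-m(u)\rangle-|x-u|^2\big\}.$$

The function $\kappa$ is continuous, and $\kappa(c)\ge|c|^2$. By uniform continuity, for each $\eta>0$ there is $K_\eta>0$ with $|m(x)-m(u)|\le\eta+K_\eta|x-u|^2$. Hence $\kappa(c)\le|c|^2+\eta|c|$ for $|c|\le1/K_\eta$. Thus $\kappa(c)=o(|c|)$.

Consider the finite convex function

$$\pi(x,y)=\max_{u\in X,\ |c|\le1}\big\{2\langle u,x\rangle-|u|^2+\langle c,y-m(u)\rangle-\kappa(c)\big\}.$$

Let $x\in X$. At $y=m(x)$, the expression in braces is at most $|x|^2-|c|^2$. For $c=0$ it equals $|x|^2-|x-u|^2$. So $\pi(x,m(x))=|x|^2$, and the only maximizer is $(u,c)=(x,0)$. Taking $x=0$, Danskin's theorem shows that $\pi$ is differentiable at $0$ with zero gradient. Hence $\pi(z)=o(|z|)$.

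If $y\ne m(x)$, take $u=x$ and $c=s(y-m(x))$ with $s>0$ small. Since $\kappa(c)=o(|c|)$, we get $\pi(x,y)>|x|^2$. Thus $m(x)$ is the unique minimizer of $\pi(x,\cdot)$.

By Lemma 2.4, there is a modulus $\chi$ with $\gamma(x,m(x))\le\chi(|x|)$ on $X$. Then $m(x)$ also minimizes $f_\chi(x,\cdot)$ on $Z(x)$. The function $\tilde f=f_\chi+\pi$ has the required properties. □

## 5. Multiplier fields

The following condition involves only first-order data:

$(\mathcal R)$ For every $(a,b)\in A$, we have $b\in\operatorname{int}(\operatorname{cone}E)$.

If $\bar y$ is a sharp minimizer, then $\operatorname{cone}E=\mathbb R^q$, and $(\mathcal R)$ holds for every $F$ and $\delta$.

**Definition 5.1.** A *multiplier field* at $\bar z$ is a continuous map $\hat\zeta:X\setminus\{\bar x\}\to A$ with the following property. Whenever

$$x_n\to\bar x,\qquad \frac{x_n-\bar x}{|x_n-\bar x|}\to d,\qquad \hat\zeta(x_n)\to(a,b),$$

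we have

$$\langle\xi-ta,d\rangle\le\sigma_{D(0)}(d)\qquad\text{for all }t>0\text{ and all }\xi\in D(tb).\tag{5.1}$$

This definition involves only $X$, $A$ and $D$.

**Lemma 5.2.** *Assume $(\mathcal R)$. There are $t_0,\alpha,K>0$ and a polytope $B$ containing $\{b:(a,b)\in A\}$ such that $tB\subset E$ for $0<t\le t_0$, and*

$$\gamma(z)\ge t_0\langle\zeta,z\rangle+t_0\alpha|y|-K|x|\qquad\text{for all }z\in\Omega,\ \zeta\in A.\tag{5.2}$$

*Proof.* By compactness, for some $\alpha>0$ the points $b+\alpha u$, with $(a,b)\in A$ and $|u|\le1$, lie in a polytope $B\subset\operatorname{cone}E$. Since $E$ is convex and contains $0$, consideration of the vertices gives $t_0$.

Given $z$ and $\zeta$, choose $|u|\le 1$ with $\langle u,y\rangle=|y|$, and choose $\xi\in D(t_0(b+\alpha u))$. Then

$$f(z)\ge\langle\xi,x\rangle+t_0\langle b,y\rangle+t_0\alpha|y|.$$

The vectors $a$ are bounded, the vectors $\xi$ are bounded by Lemma 2.3, and $v$ is Lipschitz on $X$. This gives (5.2). □

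**Theorem 5.3.** *If $\bar z$ is locally $\delta$-efficient and $(\mathcal R)$ holds, then a multiplier field exists.*

*Proof.* *A bound on the solutions.* For $z\in\mathrm{Gr}\mathcal M$ near $0$, local efficiency and (2.1) give $\sigma_A(z)\ge-\alpha|z|/2$. Maximizing (5.2) over $\zeta\in A$, we obtain

$$|y|\le K'|x|\tag{5.3}$$

for a constant $K'$. In particular, $0$ is an isolated point of the convex set $\mathcal M(0)$, so $\mathcal M(0)=\{0\}$. Since $\mathrm{Gr}\mathcal M$ is compact, $\mathcal M(x)$ tends to $\{0\}$ as $x\to0$. Therefore (5.3) and $\Phi(z)\ge0$ hold for all $z\in\mathrm{Gr}\mathcal M$ with $x$ near $0$.

*Construction of the field.* Take $m$ from Proposition 3.2 and put $z(x)=(x,m(x))$. The preceding step gives $|m(x)|=O(|x|)$. Since $\Phi$ is locally Lipschitz, it also gives $\Phi(z(x))\ge-O(|x|^2)$. By (2.1), $\sigma_A(z(x))\ge-o(|x|)$. Define

$$\hat\zeta(x)=P_A\big(z(x)/|x|^2\big),\qquad x\in W.$$

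This map is continuous, and $\hat\zeta(x)$ maximizes $\langle\zeta,z(x)\rangle-|x|^2|\zeta|^2/2$ over $A$. Consequently

$$\langle\hat\zeta(x),z(x)\rangle\ge-o(|x|).$$

*Passage to the limit.* Let $x_n$, $d$ and $(a,b)$ be as in Definition 5.1. Along a subsequence, $m(x_n)/|x_n|\to e$. Then $\langle a,d\rangle+\langle b,e\rangle\ge0$. For $t>0$ and $\xi\in D(tb)$, we have

$$\langle\xi,x_n\rangle+t\langle b,m(x_n)\rangle\le f(z(x_n))\le v(x_n)+|x_n|^2 .$$

By (2.2), $\langle\xi,d\rangle+t\langle b,e\rangle\le\sigma_{D(0)}(d)$. These two inequalities yield (5.1). □

**Theorem 5.4.** *Suppose that $(\mathcal R)$ fails, or that $(\mathcal R)$ holds and a multiplier field exists. Then $\bar z$ is $\delta$-efficient for some problem tangent to $(S)$ at $\bar z$.*

*Proof.* If $(\mathcal R)$ holds, let $\hat\zeta$ be the field and put $e=0$.

If $(\mathcal R)$ fails, choose $\zeta_0=(a_0,b_0)\in A$ with $b_0\notin\operatorname{int}(\operatorname{cone}E)$. Separation gives a unit vector $e$ with $\sigma_E(e)\le0\le\langle b_0,e\rangle$. Put $\hat\zeta\equiv\zeta_0$.

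In both cases, let $C_j(x)$ be the set of $y\in Z^\circ(x)$ such that $z=(x,y)$ satisfies

$$|y|<\frac1j,\quad \gamma(z)<\frac{|x|}j,\quad \langle e,y\rangle+|x|>0,\quad \langle\hat\zeta(x),z\rangle+\frac{\langle e,y\rangle+|x|}j>0.\tag{5.4}$$

These sets are convex, decrease with $j$, and have the openness property of Lemma 3.1. Fix $j$. We show that $C_j(x)\neq\emptyset$ for $x\in W$ near $0$. By density, it suffices to solve (5.4) in $Z(x)$.

*Case 1: $(\mathcal R)$ fails.* The linear forms $\langle(0,e),\cdot\rangle$ and $\langle\zeta_0+(0,e)/j,\cdot\rangle$ are positive at $(0,e)$. Hence Lemma 3.3, with $\eta$ small enough, provides a solution of (5.4).

*Case 2: $(\mathcal R)$ holds.* Suppose that (5.4) has no solution in $Z(x_n)$ for a sequence $x_n\to0$ in $W$. Put $r_n=|x_n|$. We may assume that $x_n/r_n\to d$ and $\hat\zeta(x_n)\to\zeta=(a,b)$. Fix $t\in(0,t_0/2]$ with $2Kt/t_0<1/j$. Then $tb\in E$.

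Let $y_n\in Z(x_n)$ attain $v_{tb}(x_n)$, and put $z_n=(x_n,y_n)$. By (2.2) and (5.1),

$$f(z_n)-t\langle b,y_n\rangle=r_n\sigma_{D(tb)}(d)+o(r_n)\le v(x_n)+t\langle a,x_n\rangle+o(r_n).$$

Thus

$$0\le\gamma(z_n)\le t\langle\zeta,z_n\rangle+o(r_n).\tag{5.5}$$

In particular $\langle\zeta,z_n\rangle\ge-o(r_n)$. Combining (5.5) with (5.2), we get

$$(t_0-t)\langle\zeta,z_n\rangle+t_0\alpha|y_n|\le Kr_n+o(r_n).$$

Therefore $|y_n|=O(r_n)$ and $\langle\zeta,z_n\rangle\le2Kr_n/t_0+o(r_n)$. Now (5.5) gives $\gamma(z_n)<r_n/j$ for large $n$. Also

$$\langle\hat\zeta(x_n),z_n\rangle=\langle\zeta,z_n\rangle+o(r_n)\ge-o(r_n).$$

So $y_n$ solves (5.4) for large $n$, a contradiction.

*The tangent problem.* Apply Lemma 3.1, and extend the resulting selection by $m(0)=0$. By (5.4), $m$ is continuous on $X$ and $\gamma(x,m(x))=o(|x|)$. Moreover, for $z=(x,m(x))$ with $x\ne0$,

$$\sigma_A(z)\ge\langle\hat\zeta(x),z\rangle\ge-o(|z|).$$

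Theorem 4.3 gives a tangent lower level with solution map $m$. Lemma 2.4 gives a modulus $\chi$ with $\sigma_A(z)+\chi(|z|)\ge0$ on the whole graph of $m$. Set $\tilde F_j(z)=F_j(z)+\chi(|z|)$. These functions are convex, and on the graph of $m$,

$$\theta_\delta(\tilde F(z))=\Phi(z)+\chi(|z|)\ge0$$

by (2.1). □

## 6. Optimality conditions for problem $(S)$

**Theorem 6.1 (Strongest first-order necessary condition).** *Assume $(\mathcal Q)$. Let $\bar z\in\mathrm{Gr}\mathcal M$ and $0\le\delta\le1/k$. The following statements are equivalent.*

1. *The point $\bar z$ is locally $\delta$-efficient for some problem tangent to $(S)$ at $\bar z$.*
2. *The point $\bar z$ is $\delta$-efficient for some problem tangent to $(S)$ at $\bar z$.*
3. *Either $(\mathcal R)$ fails, or there is a multiplier field at $\bar z$.*

*In particular, every local properly efficient solution of $(S)$ satisfies 3 for some $\delta>0$. This property implies every other first-order necessary condition for proper efficiency in the present class of problems.*

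*Proof.* Clearly 2 implies 1. Statement 3 is the same for all tangent problems, so Theorem 5.3 shows that 1 implies 3. Theorem 5.4 shows that 3 implies 2.

For the last assertions, use Lemma 2.2. If 3 holds for some $\delta>0$, then $\bar z$ is properly efficient for a tangent problem. Any first-order necessary condition holds for that problem, and hence for $(S)$. □

**Corollary 6.2.** *Assume $(\mathcal Q)$. Let $k=1$, let $F$ be differentiable at $\bar z$ with gradient $(a,b)$, and let $b\in\operatorname{int}(\operatorname{cone}E)$. Then $\bar z$ solves some tangent problem if and only if*

$$D(tb)-ta\subset\partial v(\bar x)+\mathcal N_X(\bar x)\qquad\text{for all }t>0.$$

*Proof.* The only candidate for a field is constant. The directions $d$ in Definition 5.1 are the unit vectors of $\mathcal T_X(\bar x)$. The closed convex set $D(0)+\mathcal N_X(\bar x)$ has support function $\sigma_{D(0)}+\psi_{\mathcal T_X(\bar x)}$. So (5.1) is the stated inclusion. □

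In the general case, Brouwer's theorem extracts ordinary multipliers from a field.

**Theorem 6.3 (Multiplier rule).** *Assume $(\mathcal Q)$ and $(\mathcal R)$, and let $\bar z$ be locally $\delta$-efficient.*

1. *Let $t>0$, and let $\xi:A\to\mathbb R^p$ be any continuous map with $\xi(a,b)\in D(tb)$. Then some $\zeta=(a,b)\in A$ satisfies*
$$\xi(\zeta)-ta\in\partial v(\bar x)+\mathcal N_X(\bar x).$$
*Such maps exist for all small $t>0$. For these $t$, the system $(\Sigma_{-1/t})$ has a solution with $\lambda\in\Lambda_\delta$.*
2. *If $\bar y$ is a sharp minimizer, there are $\lambda\in\Lambda_\delta$, $(a_j,b_j)$ and $\nu$ such that, for every $x^*\in\operatorname{ri}\partial v(\bar x)$, the system $(\Sigma_\rho)$ holds for all sufficiently large $\rho>0$.*
3. *If $\bar y$ is not a sharp minimizer, then $(\Sigma_\rho)$ has no solution with $\rho>0$ and $\lambda\in\Lambda_\delta$.*

*Proof.* 1) Put $C=D(0)+\mathcal N_X(0)$ and $G(\zeta)=\xi(\zeta)-ta$. Suppose that $G(A)$ does not meet the closed convex set $C$. Then

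$$u(\zeta)=G(\zeta)-P_C(G(\zeta))$$

is continuous and never zero. It satisfies $\sigma_C(u(\zeta))=\langle G(\zeta),u(\zeta)\rangle-|u(\zeta)|^2$. Hence $u(\zeta)\in\mathcal T_X(0)$ and

$$\langle G(\zeta),u(\zeta)\rangle>\sigma_{D(0)}(u(\zeta)).\tag{6.1}$$

A nonzero tangent vector is not normal, so $P_X(su(\zeta))\ne0$ for $s>0$.

Let $\hat\zeta$ be a field given by Theorem 5.3. The continuous map $\zeta\mapsto\hat\zeta(P_X(su(\zeta)))$ from $A$ to $A$ has a fixed point $\zeta_s$. Put $x_s=P_X(su(\zeta_s))$. Along a sequence $s\downarrow0$, we have $\hat\zeta(x_s)=\zeta_s\to\zeta$, and

$$|x_s-su(\zeta)|\le s|u(\zeta_s)-u(\zeta)|+\operatorname{dist}(su(\zeta),X)=o(s).$$

Thus (5.1) holds for this $\zeta$ with $d=u(\zeta)/|u(\zeta)|$. This contradicts (6.1).

For existence, let $t\le t_0$ and triangulate the polytope $B$ of Lemma 5.2. Choose a point of $D(tb)$ at each vertex $b$, and interpolate affinely on each simplex. Since $D$ is convex, this defines an admissible map $\xi$.

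Finally, write $\xi(\zeta)-ta=x^*+t\nu$ with $x^*\in D(0)$ and $\nu\in\mathcal N_X(0)$. Then

$$(x^*,0)\in D,\qquad (x^*,0)+t\big(\zeta+(\nu,0)\big)=(\xi(\zeta),tb)\in D.\tag{6.2}$$

This is $(\Sigma_{-1/t})$.

2) By (6.2), the vector $\zeta+(\nu,0)$ is parallel to the affine hull of $D$. Since $0\in\operatorname{int}E$, the subspace $\mathbb R^p\times\{0\}$ meets $\operatorname{ri}D$, and $\operatorname{ri}D(0)\times\{0\}\subset\operatorname{ri}D$ [17, Theorem 6.6 and Corollary 6.5.1]. So for $x^*\in\operatorname{ri}D(0)$, the point $(x^*,0)-\rho^{-1}(\zeta+(\nu,0))$ lies in $D$ when $\rho$ is large.

3) A solution with $\rho>0$ gives $(a,b)\in A$ with $-b\in\operatorname{cone}E$. By $(\mathcal R)$, $b\in\operatorname{int}(\operatorname{cone}E)$. Hence $\operatorname{cone}E=\mathbb R^q$, which means $0\in\operatorname{int}E$. □

Part 2 applies to every local properly efficient solution with a sharp lower level minimizer, and it gives positive weights. When $q=1$, sharpness follows from $0\notin\partial f(\bar x,\cdot)(\bar y)$. Indeed, a nonzero subgradient is then balanced by a nonzero normal to $Z(\bar x)$, so $E$ contains a neighborhood of $0$. This is assumption $(\mathcal H_3)$ of [2], required at one point only.

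For sufficiency, call $\bar z$ *sharply $\delta$-efficient* if there is $\eta>0$ with $\Phi(z)\ge\eta|z-\bar z|$ for all feasible $z$ near $\bar z$. For $\delta>0$, this implies local proper efficiency. In the next theorem, the implication from 1 to 2 is the usual linearization argument. The converse shows that the condition cannot be weakened.

**Theorem 6.4 (Sufficient optimality conditions).** *Assume $(\mathcal Q)$, and let $\bar z\in\mathrm{Gr}\mathcal M$ with $X\ne\{\bar x\}$. The following statements are equivalent.*

1. *For every $x^*\in\partial v(\bar x)$,*
$$0\in\operatorname{int}\big[A+\operatorname{cone}(D-(x^*,0))+\mathcal N_X(\bar x)\times\{0\}\big].$$
2. *The point $\bar z$ is sharply $\delta$-efficient for every problem tangent to $(S)$ at $\bar z$.*

*Proof.* By separation, 1 fails exactly when there is a unit vector $u=(d,e)$ with

$$\sigma_A(u)\le0,\qquad d\in\mathcal T_X(0),\qquad \sigma_D(u)\le\sigma_{D(0)}(d).\tag{6.3}$$

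Suppose that 2 fails. Since (6.3) is a first-order condition, we may assume that $\bar z$ is not sharply $\delta$-efficient for $(S)$ itself. There are then nonzero $z_n\in\mathrm{Gr}\mathcal M$ with $z_n\to0$, $z_n/|z_n|\to u$ and $\limsup\Phi(z_n)/|z_n|\le0$. For $\omega\in D$, we have $\langle\omega,z_n\rangle\le f(z_n)=v(x_n)$. Now (2.1) and (2.2) give (6.3).

Conversely, assume (6.3). We claim that there are $z_n\in\Omega$ with

$$z_n\to0,\qquad x_n\ne0,\qquad z_n/|z_n|\to u,\qquad \gamma(z_n)=o(|x_n|).$$

If $d=0$, then $\sigma_E(e)\le0$, and the claim follows from Lemma 3.3.

If $d\ne0$, consider $\varphi+\psi_{X\times\mathbb R^q}$. Its subdifferential at $0$ is $D+\mathcal N_X(0)\times\{0\}$, whose support function takes the value $\sigma_D(u)$ at $u$. Hence there are $u_n\to u$ and $r_n\downarrow0$ with $z_n=r_nu_n\in\Omega$ and $\limsup f(z_n)/r_n\le\sigma_{D(0)}(d)$. The claim follows from (2.2).

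Pass to a subsequence with distinct $x_n$. Lemma 2.4 gives a modulus $\chi$ with $\gamma(z_n)\le\chi(|x_n|)$. By Proposition 4.2, all the $z_n$ are feasible for the tangent problem with objectives $F$ and $f_\chi$. Since $\Phi(z_n)/|z_n|\to\sigma_A(u)\le0$, statement 2 fails. □

For comparison with [2], we record what the limiting argument of that paper gives under weaker assumptions. Its hypothesis is not a first-order condition.

**Proposition 6.5.** *Assume $(\mathcal Q)$. Let $\epsilon_n\downarrow0$, let $z_n$ be $\delta$-efficient for $(S_{\epsilon_n})$, and let $z_n\to\bar z$. Suppose that*

$$\liminf_n\operatorname{dist}\big(0,\partial\varphi(x_n,\cdot)(y_n)\big)>0 .$$

*Then $\bar z$ is $\delta$-efficient for $(S)$, and $(\Sigma_\rho)$ holds with some $\rho>0$ and $\lambda\in\Lambda_\delta$.*

*Proof.* The first assertion follows from continuity and $\mathcal M\subset\mathcal M_{\epsilon_n}$.

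Take $x_n^*\in\partial v(x_n)$, which form a bounded sequence. The convex set

$$\{z\in\Omega:f(z)-v(x_n)-\langle x_n^*,x-x_n\rangle\le\epsilon_n\}$$

contains $z_n$ and is feasible for $(S_{\epsilon_n})$. Its defining inequality is strict on $\{x_n\}\times\mathcal M(x_n)$. Hence, for some $\rho_n\ge0$, the point $z_n$ minimizes

$$\theta_\delta(F(z)-F(z_n))+\rho_n\big(f(z)-\langle x_n^*,x\rangle\big)\tag{6.4}$$

on $\Omega$. If $\rho_n>0$, optimality in $y$ gives $-b_n/\rho_n\in\partial\varphi(x_n,\cdot)(y_n)$, with $b_n$ bounded. So $(\rho_n)$ is bounded.

In the limit along a subsequence, $\bar z$ minimizes $\Phi+\rho(f-\langle x^*,x\rangle)$ on $\Omega$, where $\rho\ge0$ and $x^*\in\partial v(\bar x)$. It also minimizes $f-\langle x^*,x\rangle$ there, so we may increase $\rho$. The sum rule and $\partial\Phi(\bar z)=A$ give the system. □

**Remark 6.6.** a) In [2, Theorem 6.2], the $z_n$ are interior to $\Omega$, and $(\mathcal H_3)$ gives $0\notin\partial f(\bar x,\cdot)(\bar y)$. So Proposition 6.5 applies with $\delta=0$. In this situation (6.4) is minimized on the whole space. Assumption $(\mathcal H_2)$ of [2], which provides a point strictly dominating $\bar z$, excludes the limit $\rho=0$. We thus recover iii) without normal cones, as in [2].

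b) That theorem also assumes a condition $(\mathcal{CQ})_\epsilon$. It requires, for every $x^*$, a point $(x',y')\in X\times Y$ with $f(x',y')+v^*(x^*)-\langle x^*,x'\rangle<\epsilon$. This contradicts $(\mathcal Q)$. Indeed, $(\mathcal Q)$ gives $u\notin X$ with $v(u)<\infty$. Choose $w$ with $\langle w,u-x\rangle\ge1$ on $X$. For $x^*=nw$, the left side is at least $n-v(u)+\min_{X\times Y}f$, which tends to infinity.

c) Limits of regularized properly efficient solutions need not be properly efficient, contrary to [2, Theorem 3.4]. Take $X=[0,1]$, $F=(x,(1-x)^2)$ and any lower level satisfying $(\mathcal Q)$. Feasible points with $0<x<1$ are properly efficient for each $(S_\epsilon)$. Those with $x=1$ are not properly efficient for $(S)$.

In the following examples, $Y=[-2,2]$ and $\bar z=0$.

**Example 6.1 (Partial calmness fails).** Let $X=[-1,1]^2$, $g\equiv-1$, and

$$f=\max\{|x_1|,|y-x_2|\}+(y-x_2)^2,\qquad F=(y,\ y-2x_2).$$

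Then $\mathcal M(x)=\{x_2\}$, and $F=(x_2,-x_2)$ on the feasible set. So $\bar z$ is properly efficient.

Partial calmness means that $\Phi+\kappa\gamma\ge0$ on $\Omega$ near $\bar z$ for some $\kappa$. It fails for every $\delta$, since $\Phi=-s$ and $\gamma=s^2$ at $(s,0,-s)$.

However, $D=\{(\alpha,-\beta,\beta):|\alpha|+|\beta|\le1\}$ and $E=[-1,1]$, so Theorem 6.3(2) applies. The system holds with $\lambda=(\frac12,\frac12)$, $x^*=0$ and $\rho\ge1$. It has no solution at the endpoints $x^*=(\pm1,0)$ of $\partial v(0)$. The relative interior in that theorem is therefore needed.

**Example 6.2 (A negative multiplier).** Let $X=[-1,1]$, $f=(y-x)^2$ and $g=F=y-x$. Then $\mathcal M(x)=\{x\}$ and $\bar z$ is optimal. Here $D=\{(-\beta,\beta):\beta\ge0\}$ and $E=\mathbb R_+$, so $(\mathcal R)$ holds. The system $(\Sigma_\rho)$ is solvable for every $\rho<0$ and for no $\rho>0$.

**Example 6.3 (Continuity of the field matters).** Let $X$ be the unit disc in $\mathbb R^2$, and let $\delta=0$, $g\equiv-1$,

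$$f=\max\{|x|,|y|\},\qquad F_{1,2}=\pm(y-2x_2)-x_1/2 .$$

Then $D=\{(\xi,c):|\xi|+|c|\le1\}$. The set $A$ consists of the points $(a(s),s)$, where $a(s)=(-\frac12,-2s)$ and $|s|\le1$.

Since $0\in\operatorname{int}D$, the system $(\Sigma_\rho)$ is solvable with $\rho>0$. For each unit vector $d$ separately, (5.1) can also be satisfied: take $|s|=\frac12$ with $sd_2\le0$.

Now take $t=1$ and $\xi(s)=-(1-|s|)a(s)/|a(s)|\in D(s)$. Then

$$|\xi(s)-a(s)|=1-|s|+|a(s)|>1\qquad\text{for all }s,$$

whereas $\partial v(0)$ is the unit disc. By Theorem 6.3(1), $\bar z$ is not locally weakly efficient for any tangent problem. Neither $(\Sigma_\rho)$ nor the direction-by-direction test detects this.

## 7. Conclusion

For jointly convex data with compactness and the lower level Slater condition, we have determined what proper efficiency implies about the first-order data of $(S)$. Under $(\mathcal R)$, it implies the existence of a multiplier field, and no stronger first-order condition is valid. The field yields the system of [2], with normal cones added and without partial calmness. The multiplier can be taken positive exactly when the follower's minimum is sharp.

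When $(\mathcal R)$ fails, as it does at an interior minimizer of a differentiable lower level, first-order data cannot exclude the point. Any useful test must then use higher-order information or nearby points, as Proposition 6.5 does. The sufficient condition of Theorem 6.4 is local, and we do not claim a global one.
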